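# On the price of isometry: barren plateaus in deep networks with layer normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer normalization and a non-linear activation together push the Gram matrix of a random multilayer perceptron towards the identity, at a rate set by the isometry strength $\beta_\sigma\in(1,2]$. This bias is usually regarded as an aid to training, and failures at large depth are attributed to exploding gradients. We prove that the bias is itself an obstruction. At every width above a constant and every depth $L$, the population loss depends on the labels only through a term that is exponentially small in $L$, along with its gradient and Hessian. The mean squared gradient of one example grows at least like $\beta_\sigma^L$, while that of a high-dimensional population decays like $(2-\beta_\sigma)^L$. The latter base is sharp up to a correction that vanishes with the width. For the squared loss on the normalized output, gradient descent, momentum and Adam need exponentially many steps to beat a constant predictor, even with exact gradients and a realizable halfspace as the target. We obtain similar bounds for cross-entropy with a zero-initialized head and for Langevin training on a finite sample.

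## 1 Introduction

Signal propagation theory tries to predict from a network's initialization whether it can be trained. One known danger is rank collapse, in which different inputs acquire the same representation. Joudaki, Daneshmand and Bach [1] showed that an infinitely wide multilayer perceptron (MLP) with layer normalization has the opposite tendency. Its Gram matrix approaches the identity exponentially fast, at a rate controlled by a Hermite statistic $\beta_\sigma$ of the activation.

Their experiments left a puzzle. A larger $\beta_\sigma$ went with faster training in shallow networks, but the advantage disappeared in deep ones. They suggested gradient explosion as the cause, and subsequent work sought architectures that keep isometry while removing the explosion [2]. Would an isometric network be trainable if exploding gradients were no longer an issue?

Mean-field theory cannot settle this. At width $d$, off-diagonal Gram entries keep fluctuating at scale $d^{-1/2}$. If these fluctuations carried a signal of polynomial size, feature learning could amplify it. A small gradient at initialization would not settle it either, because the network is exponentially sensitive to its weights.

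**Contributions.** We give a negative answer at finite width, with no relation assumed between width and depth.

We first show that isometry makes exploding gradients cancel when they are averaged over the data, and that the label information cancels with them (Theorem 1). The rate of decay is $2-\beta_\sigma$, so a stronger isometry bias gives a flatter landscape (Theorem 2). Any other layer with Gaussian weights and an isometry bias also produces a plateau (Proposition 3).

We then prove exponential lower bounds on training time with all layers trained (Theorems 4–6). The first two concern deterministic algorithms with exact gradients, and use no injected noise, rounding or linearization.

## 2 Related works

Poole et al. [3] identified the chaotic phase of wide networks. Schoenholz et al. [4] proposed, with experimental support, that networks much deeper than their correlation length cannot be trained. At infinite width, the tangent kernel in this phase approaches a diagonal kernel, which can memorize but generalizes poorly [5, 6]. These are the closest predecessors of our results, and they suggest the rate $2-\beta_\sigma$. They take the width to infinity first and concern linearized training. Agarwal, Awasthi and Kale [7] prove that depth improves conditioning on a fixed sample, and that a wide random deep network is hard to learn when it is the *target*. Here the deep network is the learner and the target is arbitrary.

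Exploding and shattered gradients are studied in [2, 8, 9, 10], and the finite-width distance between two inputs in [11]. Existing hardness results for gradient methods typically need a difficult target and noisy or inexact gradients [12, 13]. Shamir [14] proves an exponential-in-depth bound for exact gradient descent on linear networks of width one. We know of no earlier such bound for non-linear normalized networks of arbitrary large width. The term *barren plateau* comes from quantum circuits [15].

Several of our tools are borrowed. Likelihood-ratio derivatives are known to behave well in chaotic systems [16]. Deducing mixing from the motion of two points is standard for random flows [17], as are Lyapunov-weighted metrics [18]. Our treatment of exact gradient descent adapts the approach of Crippa and De Lellis to flows of Sobolev vector fields [19, 20]. The Langevin bound is a bottleneck argument in the spirit of [21].

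## 3 Preliminaries

**Notation.** Norms are Euclidean or Hilbert–Schmidt, $\mathbf 1$ is the all-ones vector, and $\bar v$ is the mean of the entries of $v$. The letters $c,C$ denote positive constants that may change between lines. Unless stated otherwise, they do not depend on the width, depth or data.

**MLP setup.** We use the architecture of [1]. For a unit input $x^0=x\in\mathbb R^d$,
$$
h^\ell=W^\ell x^\ell,\qquad x^{\ell+1}=F(h^\ell),\qquad F(h)=\frac{\sigma(h)-\overline{\sigma(h)}\,\mathbf 1}{\|\sigma(h)-\overline{\sigma(h)}\,\mathbf 1\|},\qquad 0\le\ell<L .
$$
The weights form a vector $w\in\mathbb R^N$, where $N=Ld^2$. At initialization, $w$ has the standard Gaussian law $\mu$. For a function $f$ of the weights, set
$$
\|f\|_{2,2}^2=\mathbb E_w\big(\|f\|^2+\|\nabla f\|^2+\|\nabla^2f\|^2\big).
$$
Derivatives are weak derivatives. For the losses we train, the gradient agrees almost everywhere with averaged backpropagation (Section A.2).

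**Activations.** We assume that $\sigma$ is Lipschitz, non-affine and piecewise monotone with finitely many pieces. We also assume $\mathbb E|\sigma'(Z)|^{-\alpha}<\infty$ for some $\alpha>0$, where $Z\sim N(0,1)$. This covers tanh, sigmoid, GeLU, SiLU, SeLU, the absolute value, and leaky ReLU with any non-zero slope. It excludes plain ReLU, which merges distinct inputs with positive probability.

Shifting $\sigma$ or multiplying it by a positive constant does not change $F$, so we take $\mathbb E\sigma(Z)=0$ and $\mathbb E\sigma(Z)^2=1$. In terms of the normalized Hermite coefficients $c_k$, the dual activation and the isometry strength of [1] are
$$
K(\rho)=\sum_{k\ge1}c_k^2\rho^k,\qquad \beta_\sigma=2-c_1^2\in(1,2].
$$

**Isometry and data.** The isometry of an $n\times n$ Gram matrix is $\det(G)^{1/n}/(\frac1n\operatorname{tr}G)$. For two unit vectors with inner product $\rho$, it equals
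$$
\iota(\rho)=\sqrt{1-\rho^2}.
$$
Let $(x,y)$ and $(x',y')$ be independent examples, and define
$$
\mathcal E_p=\mathbb E\,\iota(\langle x,x'\rangle)^{-p}.
$$
This is finite whenever the inputs have a bounded density on a compact manifold of dimension greater than $p$. It does not change when the data are embedded isometrically in a wider space.

## 4 Isometry flattens the population loss

Let $\psi(u,y)$ be any measurable function with values in the unit ball of a separable Hilbert space. For example, it may be a bounded loss composed with an arbitrary fixed head. Define
$$
M(w)=\mathbb E\,\psi(x^L,y),\qquad \widetilde M(w)=\mathbb E\,\psi(x^L,y'),
$$
with expectations over the data. Thus $\widetilde M$ is the same objective with shuffled labels.

**Theorem 1.** *There is $\theta<1$, depending only on $\sigma$, for which the following holds with $p=6$. For every $\theta\in(2-\beta_\sigma,1)$, it also holds with some finite $p=p(\sigma,\theta)$.*

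*There are $C$ and $d_0$, depending only on $\sigma,\theta,p$, such that for all $d\ge d_0$, all $L\ge1$, all data distributions and all $\psi$,*
$$
\|M\|_{2,2}^2\le CL^2d^2\mathcal E_p,\qquad\quad \|M-\widetilde M\|_{2,2}^2\le\varepsilon_L^2:=CL^2d^3\mathcal E_p\,\theta^L .
$$

From now on we assume $d\ge d_0$ and $\mathcal E_p<\infty$.

**Interpretation.** The first bound says that the population gradient does not explode. The second says that the true and shuffled labels give almost the same landscape. There is no floor of order $1/\mathrm{poly}(d)$: at a fixed width, the difference keeps decaying with depth.

Both bounds come from isometry. A squared average over the data is an average over pairs of examples. As long as a pair is isometric, its pre-activations have a non-degenerate Gaussian density, and we can differentiate this density instead of the network. The same bias makes the pair forget its initial angle, which is its only link to the labels.

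### 4.1 The rate is determined by the isometry strength

Suppose the targets are unit vectors $y\perp\mathbf 1$ with $\mathbb Ey=0$, such as simplex codes for balanced classes. The squared loss of the network is
$$
\mathcal L(w)=\tfrac12\mathbb E\|x^L-y\|^2=1-S(w),\qquad S(w)=\mathbb E\langle y,x^L\rangle. \tag{1}
$$
Every constant unit output has loss $1$. Theorem 1 gives $\|S\|_{2,2}\le\varepsilon_L$.

**Theorem 2.** *There are numbers $\chi_d$ and $b_d$, with $\chi_d\to K'(1)\ge\beta_\sigma$ and $b_d\to2-\beta_\sigma$ as $d\to\infty$, such that for every $L$ and every single example $(x,y)$,*
$$
\mathbb E_w\big\|\nabla\tfrac12\|x^L-y\|^2\big\|^2\ge\frac{\chi_d^L}{d},
$$
*whereas the population loss satisfies*
$$
\frac{\|\mathbb E\,xy^\top\|^2}{d}\,b_d^L\ \le\ \mathbb E_w\|\nabla\mathcal L\|^2\ \le\ \varepsilon_L^2 .
$$

Hence the threshold $2-\beta_\sigma$ in Theorem 1 cannot be lowered. It is about $0.74$ for leaky ReLU with slope $0.01$, and it is zero for even activations.

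### 4.2 Other layers with an isometry bias

The existence of a plateau does not depend on the form of the layer.

**Proposition 3.** *Let $F$ be any measurable map from $\mathbb R^d$ to the unit sphere. For unit vectors $x,x'$ with inner product $\rho\in(-1,1)$, let $\rho_+=\langle F(Wx),F(Wx')\rangle$. Suppose that for some $\theta_0<1$ and $C_0<\infty$, and all such $\rho$,*
$$
\mathbb E\,\iota(\rho_+)^{-6}\le\theta_0\,\iota(\rho)^{-6}+C_0 .
$$
*Then both bounds of Theorem 1 hold with $p=6$, and with $C$ and $\theta<1$ depending on $F$.*

## 5 Implications for training

The following lower bounds apply even to tasks that the network can solve exactly. Let $\sigma$ be increasing, let $d$ be even, and let $e\perp\mathbf 1$ have entries $\pm d^{-1/2}$. Take symmetric inputs with $\langle u,x\rangle\ne0$ almost surely, and let $y=\operatorname{sign}\langle u,x\rangle\,e$. Since $F(te)=\operatorname{sign}(t)e$, the weights $W^0=eu^\top$ and $W^\ell=ee^\top$ for $\ell\ge1$ have zero loss at every depth.

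### 5.1 First-order methods with exact gradients

A *first-order method* starts at $w_0\sim\mu$, computes $g_j=\nabla\mathcal L(w_j)$, and sets $w_k=w_0+U_k(g_0,\dots,g_{k-1})$. We require
$$
U_k(0)=0,\qquad \|U_k(g)-U_k(g')\|\le\sum_{j<k}\eta_j\|g_j-g_j'\| \tag{2}
$$
for some numbers $\eta_j>0$. Its *budget* after $k$ steps is $\tau=\sum_{j<k}\eta_j$.

Gradient descent with layerwise step sizes at most $\eta$ has $\tau=k\eta$, with or without clipping of the gradient. Fixed momentum changes this by a constant factor. Adam with its usual momentum parameters and stabilizer $e_0>0$ has $\tau=O(k^2\eta/e_0)$.

**Theorem 4.** *Apply a first-order method to the loss (1), and let $0<\delta\le1/(8N)$. With probability at least $1-C(1+\tau)\varepsilon_L/\delta-e^{-N/2}$,*
$$
\|w_k-w_0\|\le\delta\qquad\text{and}\qquad|\mathcal L(w_k)-1|\le\delta .
$$

Any constant improvement over the constant predictor, with constant probability, therefore requires
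$$
\tau\ \ge\ \theta^{-L/2}\big/\mathrm{poly}(L,d,\mathcal E_p)-1.
$$
For data of high enough dimension and a large enough fixed width, the base is arbitrarily close to $(2-\beta_\sigma)^{-1/2}$.

A worst-case smoothness bound would be too weak to prove this. We instead show that training almost preserves the Gaussian measure, so the iterates cannot concentrate on the rare weights where the gradient is large. In particular, high-probability properties of the initialization, including isometry, persist during this period.

### 5.2 Cross-entropy with a linear head

Now let $y\in\mathbb R^q$, with $\|y\|\le1$ and $\mathbb Ey=0$. Add a head $V\in\mathbb R^{q\times d}$ and consider
$$
\mathcal L(w,V)=\mathbb E\big[A(Vx^L)-\langle y,Vx^L\rangle\big].
$$
Here $A$ is convex and real-analytic, with $A(0)=0$, $\nabla A(0)=0$ and $\nabla^2A\preceq I$. Up to additive constants, this includes the squared loss and softmax cross-entropy with balanced classes. The best constant predictor has loss $0$.

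**Theorem 5.** *Train $V$ from $V_0=0$ by gradient descent with step size at most $1$, and simultaneously train $w$ by any rule satisfying (2). There are $c,C>0$, depending on $\sigma$ and $A$, with the following property. If $L\ge C\log(d\mathcal E_6)$ and $k,\tau\le e^{cL}$, then with probability at least $1-e^{-cL}$,*
$$
\max_{j\le k}|\mathcal L(w_j,V_j)|\le e^{-cL}.
$$

### 5.3 Langevin training on a finite sample

Let $\widehat{\mathcal L}$ be the empirical version of (1) on $n$ independent examples. Langevin training at inverse temperature $\lambda$ is
$$
dw_t=-\big(w_t+\lambda\nabla\widehat{\mathcal L}(w_t)\big)\,dt+\sqrt2\,dB_t,\qquad w_0\sim\mu .
$$
Precisely, we mean the reversible diffusion with Dirichlet form $\int\|\nabla f\|^2e^{-\lambda\widehat{\mathcal L}}d\mu$. Its drift is built from exploding single-example gradients, and nothing confines it to a neighborhood of $w_0$.

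**Theorem 6.** *Let $0<\delta\le1/\lambda$ and $a,t>0$. With probability at least*
$$
1-Ce^{\lambda^2/n}\Big[(1+\sqrt t\,)\,\varepsilon_L/\delta+e^{-na^2/8}\Big]
$$
*over the sample, initialization and noise, we have $|\mathcal L(w_t)-1|\le\delta$ and $|\widehat{\mathcal L}(w_t)-1|\le\delta+a$.*

For polynomially large $\lambda$ and $n\ge\lambda^2$, neither the test loss nor the training loss improves appreciably before an exponential time.

## 6 Discussion

**Shallow and deep networks.** Isometry improves the conditioning of a fixed batch. It also erases the angles between inputs, and with them the signal that examples share. Theorem 2 shows that one constant governs both effects. This gives a mechanism for the reversal observed in [1], although we do not claim to have isolated the cause in those experiments.

**Scope of the training bounds.** Theorem 1 covers all bounded losses and fixed heads. The training theorems are narrower. They do not cover mini-batch noise at a fixed step size, a large random head, or weight decay without the matching noise. These can move the weights far from a Gaussian law without using the labels. Whether such motion can remove the isometry bias in polynomial time remains open.

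## Appendix outline

Section A.1 establishes the isometry bias of a pair at finite width. Section A.2 converts it into smoothness. Section A.3 proves that the initial angle is forgotten and completes the results of Section 4. Section A.4 proves the training bounds.

## A Proofs

### A.1 Isometry as a potential at finite width

Let $\Lambda$ be the Lipschitz constant of $\sigma$, and let $s(h)=d^{-1/2}\|\sigma(h)-\overline{\sigma(h)}\mathbf 1\|$. The inner products $\rho_\ell=\langle x^\ell,x'^\ell\rangle$ form a Markov chain. One step from $\rho=\cos\vartheta$, with $0<\vartheta<\pi$, can be realized as
$$
h=z\cos\vartheta+z'\sin\vartheta,\qquad \rho_+=\cos\vartheta_+=\langle F(z),F(h)\rangle, \tag{3}
$$
where $z,z'$ are independent standard Gaussian vectors. Below, $o(1)$ refers to $d\to\infty$ and is uniform in $\rho$.

**Lemma A.1.** *For every $q\ge1$, we have $\mathbb E\,s(h)^{-q}=1+o(1)$ and*
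$$
\mathbb E\left(\frac{\iota(\rho)}{\iota(\rho_+)}\right)^q\le\big(1+(\beta_\sigma-1)\rho^2\big)^{-q/2}+o(1).
$$
*Consequently, there are $\theta_q<1$ and $C_q$ such that, for all large $d$,*
$$
\mathbb E\,\iota(\rho_+)^{-q}\le\theta_q\,\iota(\rho)^{-q}+C_q. \tag{4}
$$

*Proof.* Put $Y=\sigma(h)/\iota(\rho)$ and $\Delta=d^{-1/2}\operatorname{dist}(Y,\operatorname{span}\{\mathbf 1,\sigma(z)\})$. Then
$$
\iota(\rho)/\iota(\rho_+)=s(h)/\Delta .
$$

*Negative moments.* Form $k=\lfloor d/3\rfloor$ disjoint triples of coordinates. For each triple $T$, choose a unit vector $n_T\in\mathbb R^3$ orthogonal to $(1,1,1)$ and $\sigma(z_T)$, by a fixed measurable rule depending only on $z_T$. The variables $X_T=|\langle n_T,Y_T\rangle|$ are i.i.d., and $d\Delta^2\ge\sum_TX_T^2$.

Some entry of $n_T$, say the one with index $i$, has modulus at least $1/\sqrt3$. Condition on $z_T$ and the other two entries of $z'_T$. The event $X_T\le t$ then confines $\sigma(h_i)$ to an interval $J$ of length at most $2\sqrt3\,t\,\iota(\rho)$. On each monotone piece of $\sigma$, the set $\{u:\sigma(u)\in J,\ |\sigma'(u)|>\sqrt t\}$ has measure at most $|J|/\sqrt t$. The conditional density of $h_i$ is at most $1/\iota(\rho)$. Hence, for $t\le1$,
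$$
\mathbb P(X_T\le t)\le3\,\mathbb P\big(|\sigma'(Z)|\le\sqrt t\big)+C\sqrt t\le Ct^{2a},\qquad a=\min(\alpha,1)/4 .
$$
So $\mathbb EX_T^{-a}\le C$. For $k\ge q/a$, the AM–GM and Jensen inequalities give
$$
\mathbb E\Delta^{-q}\le(d/k)^{q/2}\big(\mathbb EX_T^{-q/k}\big)^k\le5^{q/2}\big(\mathbb EX_T^{-a}\big)^{q/a}.
$$
The law of $s(h)$ does not depend on $\rho$, and $s(h)\ge\Delta$ when $\rho=0$. Its positive moments are bounded because $\sigma$ is Lipschitz. Thus each fixed moment of $1/s(h)$ and of $s(h)/\Delta$ is uniformly bounded for large $d$.

*Typical values.* Given $z$, the $Y_i$ are independent $\Lambda$-Lipschitz functions of the $z_i'$. Their conditional variances $v_i\in[0,\Lambda^2]$ are i.i.d. Mehler's formula and the bound $K(u)\le c_1^2u+(1-c_1^2)u^2$ on $[0,1]$ give
$$
\mathbb Ev_i=\frac{1-K(\rho^2)}{1-\rho^2}\ge1+(\beta_\sigma-1)\rho^2 .
$$
The distance defining $\Delta$ removes at most two dimensions, so $\mathbb E[\Delta^2\mid z]\ge\bar v-2\Lambda^2/d$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\Delta\mid z)\le\Lambda^2/d$. Therefore
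$$
\Delta\ge\big(1+(\beta_\sigma-1)\rho^2\big)^{1/2}-o(1)
$$
with probability $1-o(1)$. Also $s(h)\to1$ in probability. Uniform integrability proves the first two claims. For (4), treat $|\rho|\ge1/2$ and $|\rho|<1/2$ separately. ∎

### A.2 Isometry implies smoothness

Let $\varphi_t$ be the density of two standard Gaussians with correlation $t$. Diagonalizing the covariance and differentiating gives, for $j\ge1$,
$$
|\partial_t^j\log\varphi_t(u,u')|\le C_j\,\iota(t)^{-2j}Q,\qquad Q=1+\frac{(u+u')^2}{2(1+t)}+\frac{(u-u')^2}{2(1-t)} . \tag{5}
$$
Under $\varphi_t$, the variable $Q-1$ has the $\chi^2_2$ law.

**Lemma A.2.** *Let $j\ge1$ be an integer and suppose (4) holds with $q=2j$. If $M=\sum_kM_k$ is the decomposition of $M$ by Hermite degree in $w$, then*
$$
\sum_k(1+k)^j\,\mathbb E_w\|M_k\|^2\le C(Ld)^j\mathcal E_{2j}.
$$

*Proof.* For $0\le r<1$, let $w'=rw+\sqrt{1-r^2}\,\tilde w$, where $\tilde w$ is an independent copy of $w$. Mehler's formula gives
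$$
R(r):=\mathbb E\langle M(w),M(w')\rangle=\sum_kr^k\,\mathbb E\|M_k\|^2 .
$$
Pass $x$ through $w$ and $x'$ through $w'$. Given the two examples, the pre-activations have joint density
$$
P_r=\prod_{\ell<L}\prod_{i\le d}\varphi_{r\rho_\ell}(h_i^\ell,h_i'^\ell).
$$
Here $\rho_0=\langle x,x'\rangle$ and $\rho_\ell=\langle F(h^{\ell-1}),F(h'^{\ell-1})\rangle$. As functions of the integration variables, these do not depend on $r$. Neither does $\langle\psi(x^L,y),\psi(x'^L,y')\rangle$, which has modulus at most $1$. Consequently,
$$
R^{(j)}(r)\le\mathbb E_{x,x'}\int|\partial_r^jP_r| .
$$
Differentiation under the integral is valid because the covariances are uniformly non-degenerate on compact subsets of $r<1$.

Let $B=\sum_{\ell,i}\iota(r\rho_\ell)^{-2}Q_{\ell i}$, with $Q_{\ell i}$ as in (5). Since $Q_{\ell i}\ge1$, we have $|\partial_r^m\log P_r|\le C_mB^m$ for every $m\ge1$. Faà di Bruno's formula gives $|\partial_r^jP_r|\le CB^jP_r$. Under $P_r$, each $Q_{\ell i}$ is independent of the earlier layers. Hence
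$$
R^{(j)}(r)\le C(Ld)^j\max_\ell\mathbb E\,\iota(r\rho_\ell)^{-2j}.
$$
Now $\iota(r\rho)\ge\iota(\rho)$, and $\rho_{\ell+1}$ is one step of (3) from $r\rho_\ell$. Iterating (4) bounds the maximum by $C\mathcal E_{2j}$, uniformly in $r$ and $L$.

Letting $r\uparrow1$ bounds $\sum_kk(k-1)\cdots(k-j+1)\mathbb E\|M_k\|^2$. The degrees below $j$ are controlled by $\|M\|\le1$. ∎

We will use the standard identity
$$
\|M\|_{2,2}^2=\sum_k(1+k^2)\,\mathbb E\|M_k\|^2. \tag{6}
$$

**Agreement with backpropagation.** Fix $x$, and let $B_\ell=1+\Lambda(1+\|W^\ell\|)/s(h^\ell)$. By Lemma A.1 and Cauchy–Schwarz, the second moment of $B_\ell$ given the earlier layers is bounded by a constant depending on $d$ and $\sigma$. Thus $\prod_\ell B_\ell\in L^2(\mu)$, uniformly in $x$. Up to a factor depending on $L$ and $d$, this product bounds the chain-rule gradients of every $x^\ell$ and $\log s(h^\ell)$.

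The functions $x^L\prod_\ell\min\{1,(s(h^\ell)/\kappa-1)_+\}$ are locally Lipschitz. By dominated convergence, as $\kappa\to0$ they and their gradients converge in $L^2$ to $x^L$ and its chain-rule gradient. That gradient is therefore the weak gradient, and Fubini's theorem lets us average it over the data.

### A.3 Forgetting the initial angle

For $p\ge1$, define the metric $D(\vartheta,\vartheta')=\big|\int_\vartheta^{\vartheta'}(\sin u)^{-p}du\big|$ on $(0,\pi)$. Couple steps from different angles by using the same $z,z'$ in (3).

**Lemma A.3.** *For every $\theta_1>2-\beta_\sigma$ there is $p_0$ such that, for each $p\ge p_0$ and all sufficiently large $d$,*
$$
\mathbb E\,D(\vartheta_+,\vartheta'_+)\le\theta_1D(\vartheta,\vartheta').
$$

*Proof.* The function $\vartheta\mapsto s(h)$ is Lipschitz, and its reciprocal is almost surely integrable by Lemma A.1. So it has no zero, and $\vartheta\mapsto\vartheta_+$ is almost surely Lipschitz. By integration in $\vartheta$, it suffices to prove
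$$
\mathbb E\left[|\partial_\vartheta\vartheta_+|\left(\frac{\iota(\rho)}{\iota(\rho_+)}\right)^p\right]\le\theta_1. \tag{7}
$$

The vector $\dot h=\partial_\vartheta h$ is standard Gaussian and independent of $h$. If $\Pi$ is the projection orthogonal to $\mathbf 1$ and $F(h)$, then
$$
DF(h)=\frac{\Pi\operatorname{diag}(\sigma'(h))}{\sqrt d\,s(h)} . \tag{8}
$$
Therefore $|\partial_\vartheta\vartheta_+|\le\Lambda\|\dot h\|/(\sqrt d\,s(h))$, and the right side has $L^4$ norm $\Lambda+o(1)$.

For $|\rho|\le1/2$ we need a better estimate. By (8),
$$
\partial_\vartheta\rho_+=\frac{\langle F(z)-\rho_+F(h),\ \sigma'(h)\odot\dot h\rangle}{\sqrt d\,s(h)} .
$$
All empirical averages involved have variance $O(1/d)$, uniformly in $\vartheta$. So, uniformly in probability, $\rho_+\to K(\rho)$ and
$$
\partial_\vartheta\rho_+\to\mathbb E[\sigma(z_1)\sigma'(h_1)\dot h_1]=-\sin\vartheta\,K'(\rho).
$$
The equality follows from Gaussian integration by parts, since $z=h\cos\vartheta-\dot h\sin\vartheta$. Using $\partial_\vartheta\vartheta_+=-\partial_\vartheta\rho_+/\iota(\rho_+)$, the inequality $|K(\rho)|\le|\rho|$ and the $L^4$ bound, we obtain
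$$
\|\partial_\vartheta\vartheta_+\|_{L^2}\le K'(|\rho|)+o(1).
$$

Since $K'(0)=2-\beta_\sigma$, we can choose $r\in(0,1/2)$ with $K'(r)<\theta_1$. Apply Cauchy–Schwarz and Lemma A.1. For $|\rho|\le r$, the left side of (7) is at most $K'(r)+o(1)$. For $|\rho|>r$, it is at most $\Lambda(1+(\beta_\sigma-1)r^2)^{-p/2}+o(1)$. Choose $p_0$ large, and then $d$ large. ∎

**Proof of Theorem 1.** Put $\psi_0(u,y)=\psi(u,y)-\mathbb E_{y'}\psi(u,y')$, so that $f:=M-\widetilde M=\mathbb E\psi_0(x^L,y)$. In the notation of (3), define
$$
\Gamma_{y,y'}(\rho)=\mathbb E_{z,z'}\langle\psi_0(F(z),y),\psi_0(F(h),y')\rangle .
$$
Then $\mathbb E_w\|f\|^2=\mathbb E\,\Gamma_{y,y'}(\rho_{L-1})$. We have $|\Gamma|\le4$, and (5) gives $|\Gamma'(\rho)|\le Cd\,\iota(\rho)^{-2}$. Thus $\Gamma$ is $Cd$-Lipschitz for the metric $D$.

For each fixed $\rho$, the average of $\Gamma_{y,y'}(\rho)$ over $y,y'$ is zero. We may therefore subtract $\Gamma_{y,y'}(\rho^\circ_{L-1})$, where $\rho^\circ$ is the coupled chain started at $0$, which is independent of the data. Fix $\theta_1\in(2-\beta_\sigma,1)$ and $p_1\ge\max(p_0,6)$. Lemma A.3 with exponent $p_1$ gives, for every $0<p\le p_1$,
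$$
\mathbb E_w\|f\|^2\le Cd\;\mathbb E\min\{1,\theta_1^{L}\iota(\rho_0)^{-p_1}\}\le Cd\,\theta_1^{Lp/p_1}\mathcal E_p. \tag{9}
$$

Take $p=2j$, with $j\ge3$ an integer. Hölder's inequality, (6) and Lemma A.2 applied to $\psi_0/2$ give
$$
\|f\|_{2,2}^2\le\big(\mathbb E\|f\|^2\big)^{1-2/j}\big(C(Ld)^j\mathcal E_p\big)^{2/j}\le CL^2d^3\mathcal E_p\,\theta_1^{L(p-4)/p_1}.
$$
For $p=6$, take $\theta=\theta_1^{2/p_1}$. For a prescribed $\theta>2-\beta_\sigma$, take $\theta_1<\theta$ and let $p=p_1$ be a sufficiently large even integer. The bound on $\|M\|_{2,2}$ is Lemma A.2 with $j=2$. ∎

**Proof of Proposition 3.** The hypothesis is (4) with $q=6$, and Jensen's inequality gives (4) with $q=4$. Lemma A.2 uses no other property of $F$.

To replace (9), we use Harris' theorem [22]. It states that if a Markov kernel satisfies $PV\le\theta_0V+C_0$ with $V\ge1$, and its transition laws dominate a common non-zero measure on each sublevel set of $V$, then its $\ell$-step law from $\rho$ is within $C\theta_1^\ell V(\rho)$ of a stationary law in total variation, for some $\theta_1<1$.

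Take $V=\iota^{-6}$. The domination holds because the densities $\varphi_\rho^{\otimes d}$, for $|\rho|\le r<1$, have a common positive lower bound. Hence $\mathbb E\|f\|^2\le C\theta_1^L\mathcal E_6$, and the same interpolation applies. ∎

**Proof of Theorem 2.** *One example.* Perturb $h^0$ in an independent standard Gaussian direction, and let $v^\ell$ be the resulting derivative of $x^\ell$. Since $v^\ell\perp x^\ell$, the vectors $W^\ell v^\ell$ and $W^\ell x^\ell$ are independent given the past. Thus $\mathbb E\|v^L\|^2=\chi_d^L$, where $\chi_d=\mathbb E\|DF(h)\|^2$. By (8) and Lemma A.1,
$$
\chi_d\to\mathbb E\sigma'(Z)^2=\sum_kkc_k^2\ge2-c_1^2 .
$$
The coordinates of $v^L$ are exchangeable and sum to zero, so
$$
\mathbb E\|\nabla_{W^0}\langle y,x^L\rangle\|^2=\mathbb E\langle y,v^L\rangle^2=\chi_d^L/(d-1).
$$

*The population.* Let $P=I-\mathbf 1\mathbf 1^\top/d$. Permutation symmetry and $F\perp\mathbf 1$ give $\mathbb EF(h)h^\top=aP$ for some scalar $a$. Set
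$$
b_d=a^2(d-1)=\frac{(\mathbb E\langle F(h),h\rangle)^2}{d-1}\longrightarrow c_1^2 .
$$
The part of $F(Wx)$ of Hermite degree one in $W$ is $aPWx$. For $m_\ell=\mathbb E_{x,y}\,x^\ell y^\top$, orthogonality therefore gives $\mathbb E_w\|m_{\ell+1}\|^2\ge b_d\,\mathbb E_w\|m_\ell\|^2$.

Likewise, the part of $S$ of degree one in the last matrix is $a\operatorname{tr}(W^{L-1}m_{L-1})$. Hence $\operatorname{Var}S\ge b_d^L\|m_0\|^2/(d-1)$, and the Poincaré inequality gives the lower bound. The upper bound is Theorem 1. ∎

### A.4 Proofs of the training bounds

We use the Gaussian Lusin–Lipschitz inequality of [20]. If $f$ and $\nabla f$ lie in $L^2(\mu)$, there is a measurable $H:\mathbb R^N\to[0,\infty]$ such that, for $w\ne w'$,
$$
\|f(w)-f(w')\|\le\big(H(w)+H(w')\big)\|w-w'\|,\qquad \mathbb EH^2\le C\,\mathbb E(\|f\|^2+\|\nabla f\|^2), \tag{10}
$$
with an absolute constant $C$. The scalar statement extends to Hilbert-valued $f$ by taking the $\ell^2$ sum of the coordinatewise majorants. We may also assume $H\ge\|f\|$, and we set $H=\infty$ on all exceptional null sets.

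**Lemma A.4.** *Let $\Omega\subset\{\|w\|\le2\sqrt N\}$ be measurable. If $u:\Omega\to\mathbb R^N$ has $\|u\|\le1/(8N)$ and Lipschitz constant at most $1/(2N)$, then for every $f\ge0$,*
$$
\int_\Omega f(w+u(w))\,d\mu\le4\int f\,d\mu .
$$

*Proof.* The map $w\mapsto w+u(w)$ is injective. Its inverse increases Lebesgue measure by a factor of at most $(1-\frac1{2N})^{-N}\le2$. The ratio of the Gaussian densities at $w$ and $w+u$ is $\exp(\langle w,u\rangle+\|u\|^2/2)\le2$. ∎

**Proof of Theorem 4.** Apply (10) to $\nabla\mathcal L$, which gives $\mathbb EH\le C\varepsilon_L$. Define the decreasing sets
$$
\Omega_j=\Big\{w_0:\ \|w_0\|\le2\sqrt N,\ \ \sum_{i<j}\eta_iH(w_i)\le\delta\Big\}.
$$
Gaussian concentration gives $\mu(\Omega_0^c)\le e^{-N/2}$. On $\Omega_j$, (2) gives $\|w_j-w_0\|\le\delta$.

We claim that $w_j-w_0$ is a $4\delta$-Lipschitz function of $w_0$ on $\Omega_j$. Take two starting points in $\Omega_j$. By induction, $\|w_i-w_i'\|\le2\|w_0-w_0'\|$ for $i<j$. Then (2) and (10) give
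$$
\|(w_j-w_0)-(w_j'-w_0')\|\le2\|w_0-w_0'\|\sum_{i<j}\eta_i\big(H(w_i)+H(w_i')\big)\le4\delta\|w_0-w_0'\|,
$$
as claimed. Lemma A.4 now yields $\mathbb E[1_{\Omega_j}H(w_j)]\le C\varepsilon_L$.

On $\Omega_0\setminus\Omega_k$, considering the first exit shows that $\sum_{j<k}\eta_j1_{\Omega_j}H(w_j)>\delta$. By Markov's inequality, this event has probability at most $C\tau\varepsilon_L/\delta$. Finally, Lemma A.4 gives $\mathbb P(\Omega_k\cap\{|S(w_k)|>\delta\})\le4\varepsilon_L/\delta$. ∎

**Proof of Theorem 5.** Near zero, write $A(u)=\sum_{j\ge2}\langle A_j,u^{\otimes j}\rangle$, where $\|A_j\|\le C^j$. Define
$$
M(w)=\mathbb E\big(2^{-j}(x^L)^{\otimes j}\big)_{j\ge2},\qquad m(w)=\mathbb E\,y(x^L)^\top,\qquad a(V)=\big(2^j(V^\top)^{\otimes j}A_j\big)_{j\ge2}.
$$
For $\|V\|$ below a constant,
$$
\mathcal L(w,V)=\langle a(V),M(w)\rangle-\langle V,m(w)\rangle,\qquad \|a(V)\|\le C\|V\|^2,\qquad\|Da(V)\|\le C\|V\| .
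$$

Take $p=6$, and put $R=e^{cL}=\theta^{-L/24}$. The assumption on $L$ ensures that $R$ exceeds any prescribed constant multiple of $L^2d^3\mathcal E_6$. The shuffled-label version of $m$ is zero. Theorem 1, (10) and Chebyshev's inequality therefore give a set $G$, with $\mu(G^c)\le CR^{-3}$, on which:

- $M$ and $\nabla M$ are bounded by $R^2$ and are $R^2$-Lipschitz;
- $m$ and $\nabla m$ are bounded by $R^{-10}$ and are $R^{-10}$-Lipschitz.

For $j\le k$, let $\Omega_j$ consist of the starting points with $\|w_0\|\le2\sqrt N$ and $w_0,\dots,w_{j-1}\in G$. A gradient step of size at most $1$ on the convex function $V\mapsto\mathbb EA(Vx^L)$ is non-expansive and fixes zero. So on $\Omega_j$ we have $\|V_i\|\le iR^{-10}\le R^{-9}$ for all $i\le j$.

Consider two starting points in $\Omega_j$ at distance $\Delta$, and assume inductively that $\|w_i-w_i'\|\le2\Delta$ for $i<j$. Non-expansiveness gives
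$$
\|V_{i+1}-V'_{i+1}\|\le\|V_i-V_i'\|+C(R^{-9}R^2+R^{-10})\Delta ,
$$
and hence $\|V_i-V_i'\|\le CR^{-6}\Delta$. The hidden-layer gradient $g_i=\nabla M(w_i)^*a(V_i)-\nabla m(w_i)^*V_i$ then satisfies
$$
\|g_i\|\le CR^{-16},\qquad\|g_i-g_i'\|\le CR^{-13}\Delta .
$$
Since $\tau\le R$, the displacement $w_j-w_0$ has norm and Lipschitz constant at most $CR^{-12}$ on $\Omega_j$. This closes the induction.

Lemma A.4 gives $\mu(\Omega_j\setminus\Omega_{j+1})\le CR^{-3}$. Summing over $j<k\le R$ shows $\mu(\Omega_k^c)\le e^{-N/2}+CR^{-2}\le R^{-1}$, after increasing $d_0$ if necessary. On $\Omega_k$, we have $|\mathcal L(w_j,V_j)|\le\|V_j\|+\|V_j\|^2/2\le R^{-1}$ for every $j\le k$. ∎

**Proof of Theorem 6.** Write $1-\widehat{\mathcal L}=S+\xi$. For each fixed $w$, Hoeffding's inequality over the sample gives
$$
\mathbb Ee^{u\xi(w)}\le e^{u^2/(2n)},\qquad\mathbb P(|\xi(w)|>a)\le2e^{-na^2/2}.
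$$
Given the sample, the diffusion is reversible for the finite measure $\pi=e^{\lambda(S+\xi)}\mu$. Write $\mathbf P_\pi$ for its unnormalized stationary path measure. Set
$$
\zeta=(1+\sqrt t\,)\varepsilon_L/\delta+e^{-na^2/8},\qquad G=\{|S|\le\delta/2,\ e^{\lambda\xi}\ge\zeta\}.
$$
Markov's inequality gives $\mathbb P(w_0\notin G)\le Ce^{\lambda^2/n}\zeta$. On $G$ we have $\mu\le(e/\zeta)\pi$.

Let $f=\min(|S|,\delta)$, and let $P_t$ be the transition semigroup. By the spectral theorem,
$$
\int\big(f(w_t)-f(w_0)\big)^2d\mathbf P_\pi=2\langle f,(I-P_t)f\rangle_\pi\le2t\int\|\nabla f\|^2d\pi .
$$
The gradient of $f$ vanishes almost everywhere on $\{|S|\ge\delta\}$, and $e^{\lambda S}\le e$ elsewhere. Thus
$$
\mathbf P_\pi\big(w_0\in G,\ |S(w_t)|\ge\delta\big)\le\frac{8et}{\delta^2}\int\|\nabla S\|^2e^{\lambda\xi}d\mu .
$$
By stationarity,
$$
\mathbf P_\pi\big(|S(w_t)|<\delta,\ |\xi(w_t)|>a\big)\le e\int1_{\{|\xi|>a\}}e^{\lambda\xi}d\mu .
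$$
Average both bounds over the sample, using Cauchy–Schwarz for the second. Their sum is at most
$$
Ce^{\lambda^2/n}\big(t\varepsilon_L^2/\delta^2+e^{-na^2/4}\big)\le Ce^{\lambda^2/n}\zeta^2 .
$$
Multiplying by $e/\zeta$ and adding $\mathbb P(w_0\notin G)$ proves the theorem. ∎
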